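# A Coupling Proof of the Self-Consistency Bound for the Fokker-Planck Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Wang, Kale, Ribeiro, Karbasi and Hassani (2022) attach to a velocity field $f$ a potential $R(f)$, which measures how far $f$ is from being consistent with the Fokker-Planck equation (FPE). Their main theorem concerns the $d$-dimensional torus of side $l$. It bounds the squared Wasserstein-2 error of the density transported by $f$ by $d\,l\,c\,R(f)$. We give a short proof of this theorem. The transported density is the law of the Itô process of the FPE with the residual of $f$ added to its drift, so the two laws can be compared by using the same noise for both. The proof needs fewer assumptions than the original and improves the factor $d\,l$ to $\min\{1,dl^2\}$.

## 1 Introduction

Let $\mathcal X$ be the $d$-dimensional torus of side $l$, let $V_t$ be a given potential on it, and let the probability densities $\alpha_t$, $t\in[0,T]$, solve the Fokker-Planck equation

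$$\partial_t\alpha_t+\operatorname{div}\big(\alpha_t(-\nabla V_t-\nabla\log\alpha_t)\big)=0 \tag{1}$$

with a given initial density $\alpha_0$. Shen et al. (2022) proposed to solve (1) by learning a velocity field $f$ and returning the density $\rho_t$ obtained by transporting $\alpha_0$ along $f$. Their loss $R(f)$ is a squared Sobolev norm of the residual $f+\nabla V+\nabla\log\rho$. Their main theorem states that

$$W_2^2(\rho_t,\alpha_t)\le d\,l\,c\,R(f)\qquad\text{for all }t\in[0,T], \tag{2}$$

where $c$ depends only on $T$ and on bounds for derivatives of $\log\alpha_0$, $f$ and $V$.

The original argument introduces an auxiliary density, propagates derivatives of $\log\rho_t$ up to order four, compares two score functions, and then estimates a KL divergence. Boffi and Vanden-Eijnden (2023) and Shen and Wang (2023) bound $\mathrm{KL}(\rho_t,\alpha_t)$ by a much shorter entropy computation. A KL bound, however, does not by itself give (2). The conversion used by Shen et al. (2022) is $W_2^2\le 2ld\,\mathrm{TV}^2$, which fails in general. The valid inequality has the first power of the total variation (Villani, 2009, Theorem 6.15) and leads only to the rate $\sqrt{R(f)}$. A transport-entropy inequality for $\alpha_t$ would restore the linear rate, but its constant can be exponential in $l$ (Appendix B).

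Direct Wasserstein estimates are known in neighboring settings. For gradient flows on $\mathbb R^d$, Liu et al. (2022) and Gonnella et al. (2026) control the error by a velocity residual, using calculus and geodesic convexity in Wasserstein space. We use instead the classical device of driving two diffusions by one Brownian motion (see, e.g., Sznitman, 1991). Manita (2015) and Morange (2026) compare FPEs with different coefficients in transport distances, the latter by this device among others. The closest argument we know is Theorem 4 of Lee et al. (2026), on diffusion samplers in $\mathbb R^d$. They absorb a residual into the drift by solving a weighted Poisson equation, couple with common noise, and apply a Poincaré inequality, taking well-posedness and the Poincaré constant as hypotheses. The coupling is therefore not new, and our contribution is the following use of it.

> We prove (2), for all $d$ and $l$ and with an explicit constant, from a single coupling estimate. The added drift is explicit: it is the residual itself, corrected on a small torus by a constant flux. No auxiliary density, entropy, optimal transport map or elliptic equation is needed.

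## 2 Preliminaries

**Boundary Condition.** We identify opposite faces of $[-\frac l2,\frac l2]^d$, so that $\mathcal X=\mathbb R^d/l\mathbb Z^d$, and we view functions on $\mathcal X$ as $l$-periodic functions on $\mathbb R^d$. The distance on $\mathcal X$ is $\min_{k\in\mathbb Z^d}\|x-y-lk\|$, and the diameter is $\sqrt d\,l/2$. The Wasserstein distance $W_2$ refers to this metric. (If mass may not cross the faces of the box, (2) is false; see Appendix B.)

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The vector $u^{(i)}$ lists all spatial partial derivatives of $u$ of order $i$. All maps are jointly measurable in $(t,x)$. A map on $[0,T]\times\mathcal X$ is called *regular* if it is bounded and is Lipschitz in $x$ uniformly in $t$. Sums and products of regular maps are regular.

Every nonzero Fourier frequency on $\mathcal X$ has length at least $2\pi/l$. So Parseval's identity gives, for a Lipschitz map $u$ with mean $\bar u=l^{-d}\int_{\mathcal X}u\,dx$, the Poincaré inequality

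$$\int_{\mathcal X}\|u-\bar u\|^2dx\le l^2\int_{\mathcal X}\|u^{(1)}\|^2dx. \tag{3}$$

**Drift and the Induced Itô Process.** The FPE with drift $b$ is $\partial_tp=\Delta p-\operatorname{div}(pb)$ with $p_0=\alpha_0$. Probability measures $p_t$ *solve* it if, for all $t\in[0,T]$ and all smooth $\varphi$ on $[0,t]\times\mathcal X$,

$$\int\varphi_t\,dp_t-\int\varphi_0\,d\alpha_0=\int_0^t\!\!\int(\partial_s\varphi_s+\Delta\varphi_s+b_s\cdot\nabla\varphi_s)\,dp_s\,ds. \tag{4}$$

Classical solutions satisfy (4), and (1) is the case $b=-\nabla V$. We use the textbook link between this equation and its Itô process. A short proof is included in Appendix A.

**Fact 1.** *Let $b$ be regular and let $p_t$ solve the FPE with drift $b$. Let $B$ be a standard Brownian motion in $\mathbb R^d$, and let $x_0\sim\alpha_0$ be independent of $B$. Then the equation $x_t=x_0+\int_0^tb_s(x_s)\,ds+\sqrt2B_t$ has a unique solution, and $x_t \bmod l\mathbb Z^d$ has law $p_t$.*

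## 3 Methodology

### 3.1 The Self-Consistency Potential

Let $f$ be a hypothesis velocity field. Write $X_{t\to s}(x)$ for the position at time $s$ of the solution of $\dot z_s=f_s(z_s)$ with $z_t=x$. The hypothesis density and its residual are

$$\rho_t=X_{0\to t}\sharp\alpha_0,\qquad \delta_t=f_t+\nabla V_t+\nabla\log\rho_t .$$

For $k=0,1,2$ put

$$R_k(f)=\int_0^T\!\!\int_{\mathcal X}\sum_{i=0}^k\|\delta_t^{(i)}\|^2\rho_t\,dx\,dt,$$

with the value $+\infty$ if the weak derivatives do not exist. In the notation of Shen et al. (2022), $\rho_t$ is $\rho^1(t,\cdot\,;f)$ and the potential is $R=R_2$. Clearly $R_0\le R_1\le R$.

### 3.2 The Residual as a Drift

Choose any bounded function $m:[0,T]\to\mathbb R^d$ of time alone, and set

$$w_t=\delta_t-m_t/\rho_t. \tag{5}$$

Lemma 5 below confirms that $\rho_t$ is positive and $C^1$. By the definition of $\delta_t$, the flux of $\rho_t$ is

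$$\rho_tf_t=\rho_t(w_t-\nabla V_t)-\nabla\rho_t+m_t. \tag{6}$$

For smooth $\varphi$, differentiating $\varphi_s(X_{0\to s}(x))$ in $s$ and integrating against $\alpha_0$ gives

$$\int\varphi_t\rho_t\,dx-\int\varphi_0\alpha_0\,dx=\int_0^t\!\!\int(\rho_s\,\partial_s\varphi_s+\rho_sf_s\cdot\nabla\varphi_s)\,dx\,ds .$$

Insert (6). By periodicity, $\int m_s\cdot\nabla\varphi_s\,dx=0$ and $-\int\nabla\rho_s\cdot\nabla\varphi_s\,dx=\int\rho_s\Delta\varphi_s\,dx$. What remains is (4), so for every choice of $m$,

$$\rho\ \text{ solves the FPE with drift }\ w-\nabla V. \tag{7}$$

For $m=0$ this is the perturbed equation from which Shen and Wang (2023) start. The freedom to remove a divergence-free part of a flux is also standard. Here it will supply the factor $l$ in (2) when the torus is small.

## 4 Analysis

Each assumption below follows from the corresponding assumption of Shen et al. (2022), with the same constant. We make explicit their tacit convention that $f$ is bounded, as any continuous field on $[0,T]\times\mathcal X$ is.

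**Assumption 1 (initial distribution).** $\alpha_0$ is a positive $C^1$ probability density on $\mathcal X$, the map $\nabla\log\alpha_0$ is Lipschitz, and $\|\nabla\log\alpha_0\|\le L_0$.

**Assumption 2 (hypothesis velocity field).** The maps $f$, $\nabla f$ and $\nabla\operatorname{div}f$ are regular, with $\|\nabla f_t\|\le L_f$ and $\|\nabla\operatorname{div}f_t\|\le L_f$.

**Assumption 3 (drift).** Each $V_t$ is $l$-periodic and $\nabla V_t$ is $L_v$-Lipschitz.

Define

$$C=Te^{2L_vT},\qquad G=(L_0+TL_f)e^{L_fT},\qquad c=C(1+G^2)e^{G}.$$

**Theorem 2 (main result).** *Under Assumptions 1 to 3, for all $t\in[0,T]$,*

$$W_2^2(\rho_t,\alpha_t)\le C\,R_0(f) \tag{8}$$

*and*

$$W_2^2(\rho_t,\alpha_t)\le c\,\min\{1,dl^2\}\,R_1(f)\le d\,l\,c\,R(f). \tag{9}$$

Since $C$ does not involve $L_f$, convergence needs no uniform control of the velocity fields.

**Corollary 3.** *Let Assumptions 1 and 3 hold, and let each $f_n$ satisfy Assumption 2 with its own constant. If $R_0(f_n)\to0$, then the densities transported by $f_n$ converge to $\alpha_t$ in $W_2$, uniformly in $t\in[0,T]$.*

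**Remark 4.** When $dl\ge1$, the bound (8) already implies (2), and one may take $m=0$ throughout. The vector $m$, the inequality (3) and the value of $G$ matter only on a small torus.

The first lemma records the little regularity that we need.

**Lemma 5.** *The density $\rho_t$ is positive and $C^1$, with $\|\nabla\log\rho_t\|\le G$. The fields $\nabla V$, $\delta$ and $w$ are regular.*

*Proof.* The change of variables formula and Liouville's formula for the Jacobian determinant of a flow give

$$\log\rho_t(x)=\log\alpha_0(X_{t\to0}(x))-\int_0^t(\operatorname{div}f_s)(X_{t\to s}(x))\,ds. \tag{10}$$

The matrix $J_s=\nabla X_{t\to s}(x)$ solves $\dot J_s=\nabla f_s(X_{t\to s}(x))J_s$ with $J_t=I$. By Grönwall's inequality, $\|J_s\|\le e^{L_fT}$, and $J_s$ is Lipschitz in $x$ uniformly in $s$ and $t$ because $\nabla f$ is regular. Differentiating (10) thus shows that $\nabla\log\rho$ is regular and bounded by $G$. By (10), $\log\rho$ is bounded, so $1/\rho$ is regular too. Finally, $\nabla V_t$ is $L_v$-Lipschitz and vanishes at a maximum of $V_t$, so $\nabla V$ is regular. Hence so are $\delta$ and $w$. ∎

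We now compare two systems in $\mathbb R^d$. They share the starting point $x_0\sim\alpha_0$ and the Brownian motion $B$:

$$\text{System (1):}\qquad x_t=x_0+\int_0^t\big(w_s(x_s)-\nabla V_s(x_s)\big)ds+\sqrt2B_t,$$

$$\text{System (2):}\qquad y_t=x_0-\int_0^t\nabla V_s(y_s)\,ds+\sqrt2B_t .$$

**Lemma 6.** *For every bounded $m:[0,T]\to\mathbb R^d$ and every $t\in[0,T]$,*

$$W_2^2(\rho_t,\alpha_t)\le C\int_0^T\!\!\int_{\mathcal X}\frac{\|\rho_s\delta_s-m_s\|^2}{\rho_s}\,dx\,ds .$$

*Proof.* Both drifts are regular. By (7), (1) and Fact 1, the projections of $x_t$ and $y_t$ to $\mathcal X$ have laws $\rho_t$ and $\alpha_t$. Projection does not increase distances, so $W_2^2(\rho_t,\alpha_t)\le\mathbb E\|x_t-y_t\|^2$.

The noise cancels in the difference of the two systems, which leaves

$$\|x_t-y_t\|\le L_v\int_0^t\|x_s-y_s\|\,ds+\int_0^T\|w_s(x_s)\|\,ds .$$

By the inequalities of Grönwall and Cauchy-Schwarz,

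$$\|x_t-y_t\|^2\le Te^{2L_vT}\int_0^T\|w_s(x_s)\|^2ds .$$

Take expectations. Since $w_s$ is periodic, $\mathbb E\|w_s(x_s)\|^2=\int_{\mathcal X}\|w_s\|^2\rho_s\,dx$, and (5) gives the claim. ∎

The theorem follows by making two choices of $m$.

*Proof of Theorem 2.* The choice $m=0$ in Lemma 6 gives (8). It also gives the first inequality of (9) when $dl^2\ge1$.

Suppose $dl^2<1$. Then $\mathcal X$ has diameter less than $1$, so $\max\rho_s\le e^G\min\rho_s$ by Lemma 5. The product rule and Cauchy-Schwarz give

$$\|(\rho_s\delta_s)^{(1)}\|^2\le\rho_s^2\big(\|\delta_s^{(1)}\|+G\|\delta_s\|\big)^2\le(1+G^2)\,\rho_s^2\big(\|\delta_s\|^2+\|\delta_s^{(1)}\|^2\big).$$

Choose $m_s=l^{-d}\int_{\mathcal X}\rho_s\delta_s\,dx$, which is bounded in $s$. By (3),

$$\int_{\mathcal X}\frac{\|\rho_s\delta_s-m_s\|^2}{\rho_s}\,dx\le\frac{l^2}{\min\rho_s}\int_{\mathcal X}\|(\rho_s\delta_s)^{(1)}\|^2dx\le l^2(1+G^2)e^G\int_{\mathcal X}\big(\|\delta_s\|^2+\|\delta_s^{(1)}\|^2\big)\rho_s\,dx .$$

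Lemma 6 now yields $W_2^2(\rho_t,\alpha_t)\le c\,l^2R_1(f)\le c\,dl^2R_1(f)$.

The second inequality of (9) holds because $R_1\le R$ and $\min\{1,dl^2\}\le\sqrt{dl^2}\le dl$. ∎

## 5 Conclusion

Once the self-consistency residual is read as an error in the drift of an Itô process, the theorem of Shen et al. (2022) reduces to a Grönwall estimate for two paths with the same noise. The argument also shows that the $L^2$ part of the potential alone controls the Wasserstein-2 error, with a constant that depends only on $T$ and $L_v$. First derivatives of the residual are used only to gain a small factor on a small torus, and second derivatives are not used.

## Appendix A. Proof of Fact 1

This is the standard uniqueness argument based on the heat kernel. Since $b$ is regular, Picard iteration solves the integral equation uniquely for each Brownian path, and the solution is adapted. By Itô's formula, the laws $q_t$ of $x_t\bmod l\mathbb Z^d$ satisfy (4). Put $\nu_t=p_t-q_t$ and

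$$N_t=\sup\Big\{\int g\,d\nu_t:\ g\in C^\infty(\mathcal X),\ |g|\le1\Big\}\le2 .$$

Fix $t$ and such a $g$. Let $\varphi_s(x)=\mathbb E\,g(x+\sqrt{2(t-s)}\,\xi)$, where $\xi$ is a standard Gaussian vector. Then $\varphi$ is smooth and $\partial_s\varphi_s+\Delta\varphi_s=0$. Gaussian integration by parts gives $\|\nabla\varphi_s\|\le(t-s)^{-1/2}$. Subtracting the identities (4) for $p$ and $q$, we get

$$\int g\,d\nu_t=\int_0^t\!\!\int b_s\cdot\nabla\varphi_s\,d\nu_s\,ds\le\|b\|_\infty\int_0^t\frac{N_s}{\sqrt{t-s}}\,ds .$$

So for every $\lambda>0$, the finite number $M=\sup_te^{-\lambda t}N_t$ satisfies $M\le\|b\|_\infty\sqrt{\pi/\lambda}\;M$. For large $\lambda$ this forces $M=0$, that is, $p_t=q_t$ for all $t$. ∎

## Appendix B. A Two-Well Example

This example supports the side remarks in Sections 1 and 2. It is not used in the proof of Theorem 2.

Take $d=T=1$, let $l$ be large, and set

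$$V(x)=-\frac l{4\pi}\cos\frac{4\pi x}l,\qquad\alpha_0=e^{-V}/Z .$$

Then $\alpha_t=\alpha_0$ for all $t$. All derivatives of $V$ of positive order are bounded by $1$, so $L_0=L_v=1$ is admissible, also in the original assumptions. Laplace's method gives $Z\asymp\sqrt l\,e^{l/4\pi}$. Let $A=\{|x|\le l/8\}$ and $S=\{l/8<|x|<3l/8\}$. Since $V\ge0$ on $S$, the number $\eta=8\alpha_0(S)\le 8l/Z$ is exponentially small in $l$. Since $\alpha_0$ has period $l/2$, we have $\alpha_0(A)=(1-\alpha_0(S))/2\ge3/8$.

**Converting KL to $W_2$.** Let $\mu$ equal $(1+\eta)\alpha_0$ on $\{|x|<l/4\}$ and $(1-\eta)\alpha_0$ elsewhere. This is a probability density with $\mathrm{TV}(\mu,\alpha_0)\le\eta$ and $\mathrm{KL}(\mu,\alpha_0)\le\chi^2(\mu,\alpha_0)=\eta^2$. On the other hand, $\mu(A)-\alpha_0(A\cup S)\ge\eta/4$, and every coupling moves this much mass a distance of at least $l/4$. Hence $W_2^2(\mu,\alpha_0)\ge\eta l^2/64$. Both $W_2^2/\mathrm{TV}^2$ and $W_2^2/\mathrm{KL}$ are therefore exponentially large in $l$.

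**The choice of metric.** Take $f\equiv1$. Then $\rho_t(x)=\alpha_0(x-t)$ and $\delta_t(x)=1+V'(x)-V'(x-t)$, so $R(f)\le6$. Moreover,

$$\rho_1\big([-\tfrac l2,-\tfrac l4]\big)-\alpha_1\big([-\tfrac l2,-\tfrac l8]\big)\ge\alpha_0([-1,0])-\alpha_0(S)\gtrsim l^{-1/2}.$$

If the endpoints of $[-\frac l2,\frac l2]$ were not identified in the transport cost, this mass would have to travel at least $l/8$. The cost would be at least of order $l^{3/2}$, while the right side of (2) is $O(l)$. So (2) has to be read with the torus metric.
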